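# The Limits of Importance Weighted Consensus: Bit Complexity of Combining Nearly Gaussian Posteriors in a Fixed Number of Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Importance weighted consensus Monte Carlo (Liu, 2016) follows one-shot averaging with a second round in which the machines report likelihood values. We ask whether any other use of two rounds can do better. We consider $m$ local posteriors on $\mathbb R^d$ whose log-density Hessians are everywhere within a small relative error $\epsilon$ of a known matrix, and whose modes lie within $\sqrt d$ local standard deviations of a known point. For every fixed number $R$ of rounds, and for arbitrary protocols, we bound the worst-case number of bits needed to estimate Lipschitz posterior expectations.

An error of order $\epsilon^R\sqrt{md}$ posterior standard deviations costs polynomially many bits. Put $s=m\epsilon^{2(R-1)}$. Up to polynomial factors, reducing that error by a large constant factor costs $e^{\Theta(sd)}$ bits when $s\le1$, and high accuracy costs $s^{d/(2R)}e^{O(d)}$ bits when $s\ge1$. Liu's Method I attains the optimal two-round exponent, up to a constant, when $m\epsilon^2\le1$. For larger $m$, reweighting exactly averaged consensus samples can require exponentially many samples in $m$, while a different two-round protocol is polynomial in $m$ for fixed $d$.

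## 1 INTRODUCTION

In divide-and-conquer Bayesian inference, each of $m$ machines holds a local posterior $f_k$, and a fusion center wants expectations under $f\propto\prod_kf_k$. One-shot methods collect a single message from each machine (Scott et al., 2016; Neiswanger et al., 2014). Iterative methods exchange many (Wang & Dunson, 2013; Xu et al., 2014).

Liu (2016) proposed an intermediate design. The center averages the local samples, sends the averages back, and reweights them using the likelihood values that the machines return. His Method I is consistent. In his experiments it was far more accurate than the one-shot methods and about as accurate as an iterative one. That paper does not quantify how the sample size must grow with the dimension, the number of machines, or the departure from normality. It also leaves open whether better messages could achieve more in two rounds, or as much in one.

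We answer these questions for nearly Gaussian local posteriors, which is the case the method was designed for. Let $\epsilon$ be a small uniform bound on the relative variation of the Hessians, and let the local modes be spread over $\sqrt d$ local standard deviations. At sufficiently high accuracy, in the worst case and up to polynomial factors, we prove the following.

1. One round costs $m^{d/2}e^{O(d)}$ bits, and at least $e^{\Omega(d)}$, whatever the machines send.
2. If $m\epsilon^2\le1$, two rounds cost $e^{\Theta(m\epsilon^2d)}$ bits, and Method I attains this.
3. If $m\epsilon^2\ge1$, two rounds cost $(m\epsilon^2)^{d/4}e^{O(d)}$ bits. Reweighting exactly averaged consensus samples still needs $e^{\Omega(m\epsilon^2d)}$ samples.
4. Once $m\epsilon^{2(R-1)}\le1$, each further round multiplies the exponent by a factor of order $\epsilon^2$, with constants depending on $R$.

**Related Work** Later combination methods include Gaussian process merging (Nemeth & Sherlock, 2018) and regression on the discrepancy between local samples (Carlotti et al., 2026). Jordan et al. (2019) remark that transmitting local draws can cost exponentially much in the dimension. Our first result proves such a cost for every one-round protocol.

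The closest lower bound we know is that of Arjevani & Shamir (2015) for distributed optimization. They show that unrestricted one-round protocols need $\Omega(d^2)$ bits on quadratics, while their multi-round bounds restrict the form of the algorithm. Polynomial bit bounds for convex problems appear in Ghadiri et al. (2024). Dogariu (2026) proves sharp lower bounds on the number of query rounds for log-concave sampling. Query bounds do not apply here, because a machine may inspect its whole local posterior.

Our lower bound encodes pointer chasing (Nisan & Wigderson, 1993) in a nearly Gaussian posterior. Assadi et al. (2019) earlier used a recursive construction to trade rounds against bits in linear programming. Our multi-round sampler combines the drift of Föllmer (1985) with Picard iteration, which has been used for parallel sampling (Shen & Lee, 2019; Anari et al., 2024) and in nested Monte Carlo form (E et al., 2019).

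**Outline** Section 2 sets up the model. Section 3 states and proves the main theorem and analyzes Method I. Section 4 gives two examples, and Section 5 concludes.

## 2 BACKGROUND AND EXISTING METHODS

We choose coordinates in which the global posterior has roughly unit covariance, and write

$$f_k\propto e^{-V_k/m},\qquad f\propto e^{-V},\qquad V=\frac1m\sum_{k=1}^mV_k,\qquad V_k(0)=0 .$$

Throughout, $m\ge2$, $\rho=\sqrt{md}$, and $0<\epsilon\le\epsilon_0$ for a sufficiently small absolute constant $\epsilon_0$. An instance is *admissible* if each $V_k$ is $C^2$ and

$$\sup_x\|\nabla^2V_k(x)-I\|\le\epsilon,\qquad |\theta_k|\le\rho,\quad\text{where }\theta_k=\arg\min V_k. \tag{1}$$

Each $f_k$ has covariance close to $mI$, so $\rho$ is the usual sampling fluctuation of a local mode.

**Protocols** In each of $R$ rounds, all machines simultaneously send bit strings of prescribed lengths to the center. A message may depend on the sender's entire function $V_k$, on all earlier messages, and on shared or private randomness. Computation and broadcasts from the center are free. The cost is the total number of bits sent by the machines.

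Let $B_R(\delta)$ be the least cost at which, for every 1-Lipschitz $h$, some $R$-round protocol estimates $z_h=\mathbb E_f[h(x)]$ to within $\delta$, with probability at least $2/3$ on every admissible instance.

The positive constants $c,C$ depend only on $R$ and may change from line to line. We write $P$ for a polynomial factor $\big(md/(\epsilon\min\{\delta,1\})\big)^C$.

**Existing Methods** Let $\hat f_k=\mathcal N(\hat\mu_k,\hat\Sigma_k)$ be fitted to $n$ independent draws $x_i^k\sim f_k$. Consensus Monte Carlo forms

$$\bar x_i=\sum_kA_kx_i^k,\qquad A_k=\Big(\sum_l\hat\Sigma_l^{-1}\Big)^{-1}\hat\Sigma_k^{-1}.$$

Method I returns $\sum_iw_ih(\bar x_i)/\sum_iw_i$, where

$$w_i\propto\prod_k\frac{f_k(\bar x_i)}{\hat f_k(\bar x_i)}\cdot\frac{\hat f_k(x_i^k)}{f_k(x_i^k)}. \tag{2}$$

This is Liu's weight for the auxiliary density $\prod_k\hat f_k(x^k)$, under which $\bar x$ has density proportional to $\prod_k\hat f_k$. For fixed $\hat f_k$ it is an exact importance weight (Liu, 2016, Proposition 3.1). The method takes two rounds, one for samples and one for likelihood values.

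**Standard Tools** Let $\nu\propto e^{-v}$ be a density on $\mathbb R^p$ with mode $\theta$ and $\lambda I\preceq\nabla^2v\preceq\lambda'I$. We use the following facts.

- **(F1)** $\mathbb E_\nu\nabla v=0$, $\ \mathbb E_\nu|x-\theta|^2\le p/\lambda$, and $I/\lambda'\preceq\mathrm{cov}_\nu(x)\preceq I/\lambda$.
- **(F2)** $\mathbb E_\nu e^{t(\psi-\mathbb E_\nu\psi)}\le e^{t^2/(2\lambda)}$ for 1-Lipschitz $\psi$.
- **(F3)** $W_2(\nu',\nu)\le\lambda^{-1}\big(\mathbb E_{\nu'}|\nabla\log(\nu'/\nu)|^2\big)^{1/2}$ for Gaussian $\nu'$, where $W_2$ is the Wasserstein distance.
- **(F4)** $\mathbb E_\nu e^{F-\mathbb E_\nu F}\le\mathbb E_\nu e^{|\nabla F|^2/\lambda}$ for integrable $F\in C^1$.

(F1) follows from integration by parts and the Cramér–Rao and Brascamp–Lieb inequalities. (F2) and (F3) follow from the log-Sobolev and Talagrand inequalities (see Bakry et al., 2014). (F4) is due to Bobkov & Götze (1999).

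Call $X\in\mathbb R^p$ *$\sigma$-sub-Gaussian* if $\mathbb Ee^{\langle u,X\rangle}\le e^{\sigma^2|u|^2/2}$ for all $u$. Averaging over a Gaussian $u$ gives

$$\mathbb Ee^{t|X|^2}\le(1-2t\sigma^2)^{-p/2},\qquad 0\le t<1/(2\sigma^2). \tag{3}$$

**Lemma 2.1.** *Let $(X_i,w_i)_{i\le n}$ be i.i.d., with $w>0$ and $\mathbb E[w\psi(X)]=\mathbb E_f\psi$ for all $\psi\ge0$. Let $h$ be 1-Lipschitz and $\hat z=\sum_iw_ih(X_i)/\sum_iw_i$.*

*(i) If $n\ge C(\mathbb Ew^3)^{1/2}/\min\{\delta,1\}^2$, then $|\hat z-z_h|\le\delta/2$ with probability at least $0.9$.*

*(ii) Changing every $X_i$ and every $\log w_i$ by at most $\tau\le1$ changes $\hat z$ by at most $C\tau(1+\max_i|X_i|)$.*

*Proof.* (i) By Cauchy–Schwarz, $\mathbb Ew^2\le(\mathbb Ew^3)^{1/2}$ and

$$\mathbb E[w^2(h-z_h)^2]\le(\mathbb Ew^3)^{1/2}\big(\mathbb E_f(h-z_h)^4\big)^{1/2}.$$

The last factor is bounded by (F2). Apply Chebyshev's inequality to $\sum_i w_i$ and to $\sum_i w_i(h(X_i)-z_h)$.

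(ii) Each normalized weight changes by a factor in $[e^{-2\tau},e^{2\tau}]$, and $|h(X_i)-h(0)|\le|X_i|$. □

## 3 THE COMMUNICATION COST OF A FIXED NUMBER OF ROUNDS

Two quantities govern the answer:

$$s=m\epsilon^{2(R-1)},\qquad \delta_R=\epsilon^R\sqrt{md}=\epsilon\sqrt{sd}.$$

**Theorem 3.1.** *Fix $R\ge1$. For all $m\ge2$, $d\ge1$, $\epsilon\le\epsilon_0$ and $\delta>0$, the following hold over the class (1).*

*(i) If $\delta\ge C\delta_R$, then $B_R(\delta)\le P$.*

*(ii) If $\delta\le c\delta_R$ and $s\le1$, then*

$$C^{-1}e^{csd}\le B_R(\delta)\le Pe^{Csd}.$$

*(iii) If $\delta\le c\delta_R$ and $s\ge1$, put $K=\big(\delta_R/\max\{\delta,\epsilon\sqrt d\}\big)^{1/R}$. Then*

$$C^{-1}\max\{e^{cd},(cK)^d\}\le B_R(\delta)\le P\,(CK)^d .$$

*In particular, $K^d=s^{d/(2R)}$ when $\delta\le\epsilon\sqrt d$.*

*The lower bounds already hold for $h(x)=x_1$.*

Section 3.1 proves the lower bounds. Section 3.2 shows that Method I attains (ii) for $R=2$. Sections 3.3 and 3.4 prove the general upper bounds.

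### 3.1 LOWER BOUND FOR ARBITRARY PROTOCOLS

We split the machines into two groups. The first group pulls the posterior toward one of $M$ points. Near each of these points, the second group pulls it a shorter distance in one of $M$ directions. The first group then pulls again, and so on. A group does not know which part of its likelihood matters until it has learned the other group's last pull.

The points may be much closer together than $\sqrt d$, the radius of the posterior's typical set, so the pulls cannot be confined to disjoint balls. We confine them to polytopes.

**Lemma 3.2.** *There is an absolute constant $C_0\ge1$ with the following property. Let $S\subset\mathbb R^d$ be finite with pairwise distances at least $r$, and let vectors $a_p$, $p\in S$, satisfy $|a_p|\le\alpha$. Then there is a smooth $G$ with*

$$|\nabla G|\le C_0\alpha,\qquad\|\nabla^2G\|\le C_0\alpha/r,$$

*such that for $p\in S$, $|y-p|\le r/8$ and $Z\sim\mathcal N(0,I)$,*

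$$\Pr\big(\nabla G(y+Z)\ne a_p\big)\le2\min\{|S|,e^d\}\,e^{-r^2/256}. \tag{4}$$

*Proof.* Let $\mathcal U_p$ consist of the unit vectors in the directions $p'-p$ for $p'\in S\setminus\{p\}$, together with the direction of $a_p$ if $a_p\neq0$. Define

$$Q_p=\{x:\ |\langle x-p,u\rangle|\le r/4\ \text{ for all }u\in\mathcal U_p\}.$$

These sets are convex. Projecting on $p'-p$ shows that $Q_p$ and $Q_{p'}$ are at distance at least $r/2$.

Fix a smooth $\vartheta:[0,\infty)\to[0,1]$ that equals 1 on $[0,1/100]$ and 0 on $[1/49,\infty)$. The gradient of $\mathrm{dist}(x,Q_p)^2$ has norm $2\,\mathrm{dist}(x,Q_p)$, and it is 2-Lipschitz by convexity. Hence $\vartheta(\mathrm{dist}(x,Q_p)^2/r^2)$ has a gradient of size $O(1/r)$ with Lipschitz constant $O(1/r^2)$.

Mollify this function at radius $r/20$ to obtain a smooth $\chi_p$ with the same bounds. It equals 1 near $Q_p$ and vanishes beyond distance $r/5$ from $Q_p$, so the supports are disjoint. Set

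$$G(x)=\sum_{p\in S}\chi_p(x)\langle a_p,x-p\rangle .$$

On the support of $\chi_p$ we have $|\langle a_p,x-p\rangle|\le\alpha r/2$. The product rule then gives both derivative bounds.

On $Q_p$ we have $\nabla G=a_p$. If $y+Z\notin Q_p$, then $|\langle Z,u\rangle|>r/8$ for some $u\in\mathcal U_p$. By a union bound, this has probability at most $2|S|e^{-r^2/128}$. It also implies $|Z|>r/8$, which has probability at most $2^{d/2}e^{-r^2/256}$ by (3). □

**The instances** Let $\kappa\ge1$, and let $M\le\kappa^d$ be a positive integer. By a volume argument, the unit ball contains points $u_1,\dots,u_M$ with pairwise distances at least $1/\kappa$. Put

$$\eta=\frac{\epsilon}{16C_0R},\qquad\alpha_1=\frac{\rho}{6C_0},\qquad r_j=\frac{\alpha_j}{2\kappa},\qquad\alpha_{j+1}=\eta r_j .$$

Then $r_{j+1}\le r_j/2$ and $\sum_{l>j}\alpha_l\le r_j/8$. Moreover,

$$r_R=c_R\sqrt{sd}\,/\kappa^R \tag{5}$$

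for a constant $c_R>0$ depending only on $R$.

The *nodes of level $j$* are the points $p(i_1,\dots,i_j)=\sum_{l\le j}\alpha_lu_{i_l}$. Two nodes of level $j$ whose indices first differ in position $l$ are at distance at least $2r_l-r_l/4\ge r_j$.

An instance is specified by tables

$$\pi_0\in[M],\qquad\pi_j:[M]^j\to[M]\quad(1\le j<R),\qquad\pi_R:[M]^R\to\{\pm1\}.$$

Let $G_0(x)=\alpha_1\langle u_{\pi_0},x\rangle$. For $1\le j\le R$, let $G_j$ be given by Lemma 3.2 on the nodes of level $j$, with $r=r_j$ and $\alpha=\alpha_{j+1}$. The vector attached to node $p(\mathbf i)$ is $\alpha_{j+1}u_{\pi_j(\mathbf i)}$ if $j<R$, and $\alpha_{R+1}\pi_R(\mathbf i)e_1$ if $j=R$.

Divide the machines into groups $g=0,1$ of sizes $m_0=\lceil m/2\rceil$ and $m_1=\lfloor m/2\rfloor$. Up to an additive constant, each machine in group $g$ holds

$$V_k(x)=\frac{|x|^2}2-\frac m{m_g}\sum_{j\equiv g\ (\mathrm{mod}\ 2)}G_j(x).$$

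Since $m/m_g\le3$, we have $\|\nabla^2V_k-I\|\le3RC_0\eta\le\epsilon$. The equation $\nabla V_k(\theta_k)=0$ gives $|\theta_k|\le3C_0\sum_j\alpha_j\le\rho$. So the instance is admissible, and $\nabla V(x)=x-\sum_j\nabla G_j(x)$.

Follow the pointers $J_1=\pi_0$ and $J_{j+1}=\pi_j(J_1,\dots,J_j)$, and let

$$y=p(J_1,\dots,J_R)+\alpha_{R+1}J_{R+1}e_1 .$$

**Lemma 3.3.** *There is an absolute constant $r_*\ge1$ such that, if*

$$r_R\ge r_*\qquad\text{and}\qquad r_R^2\ge512\min\{R\log M,\ d\}, \tag{6}$$

*then $|\mathbb E_f[x]-y|\le\alpha_{R+1}/2$.*

*Proof.* Let $a_0=\nabla G_0$, and let $a_j$ be the vector attached to $p(J_1,\dots,J_j)$. Then $y=\sum_{j=0}^Ra_j$, so

$$\nabla V(x)-(x-y)=-\sum_{j=1}^R\big(\nabla G_j(x)-a_j\big).$$

The $j$-th term has norm at most $2C_0\eta r_j$. The point $y$ is within $r_j/8$ of $p(J_1,\dots,J_j)$. By (4) and (6), the $j$-th term is therefore nonzero with probability at most $2e^{-r_j^2/512}$ under $\mathcal N(y,I)$. Now (F3) gives

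$$|\mathbb E_f[x]-y|\le W_2(\mathcal N(y,I),f)\le6C_0\eta\sum_{j=1}^Rr_je^{-r_j^2/1024}.$$

Choose $r_*$ so that $6C_0r^2e^{-r^2/1024}\le1/4$ for all $r\ge r_*$. The right side is then at most

$$\eta\sum_{j=1}^R\frac1{4r_j}\le\frac{\eta}{2r_R}\le\frac{\eta r_R}2=\frac{\alpha_{R+1}}2.\qquad□$$

The next lemma is a version of the classical pointer chasing bound. We prove it for simultaneous messages.

**Lemma 3.4.** *Let all table entries be independent and uniform. Suppose $J_{R+1}$ can be guessed with probability at least $2/3$ from $J_1,\dots,J_R$ and the messages and randomness of an $R$-round protocol of cost $B$. Then $B\ge M/(13R^2)$.*

*Proof.* By averaging, we may fix the protocol's randomness. Let $T_j$ consist of the messages of the first $j$ rounds together with $J_1,\dots,J_j$.

Given a proposed value of $T_j$, each group can check its own messages and pointers using only its own tables. The event that $T_j$ takes this value is thus a product event. Hence the two groups' tables are independent given $T_j$.

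Let $\Delta_j$ be the expected total variation distance between the law of $J_{j+1}$ given $T_j$ and the uniform law. Clearly $\Delta_0=0$.

Fix $j\ge1$ and put $\xi_i=\pi_j(J_1,\dots,J_{j-1},i)$ for $i\in[M]$. Let $W$ denote the round-$j$ messages of the group that owns $\pi_j$. Let $\tau_i$ be the total variation distance between the law of $\xi_i$ given $(T_{j-1},W)$ and the uniform law.

Given $T_{j-1}$, the other group determines both $J_j$ and its own round-$j$ messages. These are therefore conditionally independent of $(\xi,W)$. Since $J_{j+1}=\xi_{J_j}$ and $0\le\tau_i\le1$,

$$\Delta_j=\mathbb E\tau_{J_j}\le\Delta_{j-1}+\frac1M\sum_{i=1}^M\mathbb E\tau_i .$$

The $\xi_i$ are independent and uniform, and $\xi$ is independent of $J_1,\dots,J_{j-1}$. Writing $\mathrm{MI}$ for mutual information, we get

$$\sum_i\mathrm{MI}(\xi_i;T_{j-1},W)\le\mathrm{MI}(\xi;T_{j-1},W)\le B\log2 .$$

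The inequalities of Pinsker and Jensen give $\Delta_j\le\Delta_{j-1}+\sqrt{B\log2/(2M)}$. A guess succeeds with probability at most $1/2+\Delta_R$. Hence $R\sqrt{B\log 2/(2M)}\ge1/6$, which implies the claim. □

*Proof of the lower bounds in Theorem 3.1.* Suppose (6) holds and $\delta<\eta r_R/2$. By Lemma 3.3, a $\delta$-accurate estimate of $\mathbb E_f[x_1]$, together with $J_1,\dots,J_R$, determines $J_{R+1}$. So $B_R(\delta)\ge M/(13R^2)$.

We also have $B_R(\delta)\ge1$ whenever $\delta<\rho$, because the posterior mean can be $\rho e_1$ or $-\rho e_1$.

First take $\kappa=2$ and $M=\lfloor\min\{e^{r_R^2/(512R)},2^d\}\rfloor$. By (5), $\delta\le c\delta_R$ implies $\delta<\eta r_R/2$. If $r_R\ge r_*$, we obtain

$$B_R(\delta)\ge C^{-1}e^{c\min\{s,1\}d}.$$

If $r_R<r_*$, then $sd$ is bounded, and the same inequality follows from $B_R(\delta)\ge1$.

Next choose $\kappa$ so that $r_R=C_1\max\{\delta/\epsilon,\sqrt d\}$. For a large enough constant $C_1$, both (6) and $\delta<\eta r_R/2$ hold, and (5) gives $\kappa=cK$. If $\kappa\ge1$, the choice $M=\lfloor\kappa^d\rfloor$ yields $B_R(\delta)\ge C^{-1}(cK)^d$. If $\kappa<1$, this again follows from $B_R(\delta)\ge1$. □

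### 3.2 METHOD I ATTAINS THE TWO-ROUND EXPONENT WHEN $m\epsilon^2\le1$

**Theorem 3.5.** *On every admissible instance and for every 1-Lipschitz $h$, Method I with $n\ge Pe^{Cm\epsilon^2d}$ draws per machine has error at most $\delta$ with probability at least $2/3$. This remains true when each transmitted number is rounded to $O(\log n)$ bits.*

*Proof.* First let $\hat f_k$ have the exact mean $\mu_k$ and covariance $\Sigma_k$ of $f_k$. By (F1), the matrix $H_k=m\Sigma_k^{-1}$ satisfies $\|H_k-I\|\le\epsilon$, so $\|A_k\|\le2/m$. Also $|\mu_k|\le\mathbb E_{f_k}|x|\le3\rho$. Define the non-Gaussian part

$$N_k(x)=V_k(x)-\tfrac12(x-\mu_k)^\top H_k(x-\mu_k).$$

Its gradient is $2\epsilon$-Lipschitz and has mean zero under $f_k$. Hence $|\nabla N_k(x)|\le2\epsilon(|x|+3\rho)$.

The weight (2) equals $w=e^F/\mathbb Ee^F$, where

$$F=\frac1m\sum_k\big[N_k(x^k)-N_k(\bar x)\big].$$

Differentiating gives

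$$|\nabla_{x^k}F|\le\frac{2\epsilon}m\big(|x^k|+2|\bar x|+9\rho\big).$$

The vector $\xi=\big((x^k-\mu_k)/\sqrt m\big)_{k\le m}\in\mathbb R^{md}$ is centered, and its law is $\tfrac12$-strongly log-concave. Since $|\bar x|^2\le\frac4m\sum_k|x^k|^2$, we have

$$|\nabla_\xi F|^2\le C\epsilon^2(|\xi|^2+md).$$

Apply Jensen's inequality, then (F4), then (F2) and (3). For small $\epsilon_0$ this gives

$$\mathbb Ew^3\le\mathbb Ee^{3(F-\mathbb EF)}\le\mathbb Ee^{18|\nabla_\xi F|^2}\le e^{Cm\epsilon^2d}.$$

By Lemma 2.1(i), this idealized estimator has error at most $\delta/2$ with probability at least $0.9$.

Now use the empirical moments of the same draws, and round all transmitted numbers to precision $1/n$. By (3) and Chebyshev's inequality, the following hold together with probability at least $0.9$:

- Every draw has norm at most $C\rho\sqrt{\log(mn)}$.
- Every empirical mean and covariance is within $(md)^C/\sqrt n$ of its exact value.

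In this range, $\bar x_i$ and $F$ are Lipschitz functions of the draws and moments, with constant at most $(md\log n)^C$. So every consensus point, and every log-weight up to a common constant, changes by at most $(md\log n)^C/\sqrt n$. By Lemma 2.1(ii), the estimate changes by at most $\delta/2$ once $n\ge P$. On the same event, every transmitted number fits in $O(\log n)$ bits. □

### 3.3 MORE THAN TWO ROUNDS

Extra rounds can be used to improve the proposal before the likelihood values are collected. Each round of gradient evaluations shrinks the error of the proposal by a factor $\epsilon$. The logarithm of the sample size needed for reweighting is quadratic in that error.

**Proposition 3.6.** *For every $R\ge1$ and $\delta\ge60\,\delta_R$, we have $B_R(\delta)\le P$. For every $R\ge2$ and $\delta>0$, we have $B_R(\delta)\le Pe^{Csd}$.*

The proof is in the Appendix. Since $s\le1$ forces $R\ge2$, this gives part (i) and the upper bound in part (ii) of Theorem 3.1.

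### 3.4 MANY MACHINES

When $s$ is large, it pays to divide the bits evenly among the rounds.

**Proposition 3.7.** *If $s\ge1$ and $\delta\le\delta_R$, then $B_R(\delta)\le P(CK)^d$.*

*Proof.* The assumptions give $K\ge1$. Let $\theta$ be the mode of $f$, and suppose the center knows a point $x_0$ with $|x_0-\theta|\le a$. Initially this holds with $x_0=0$ and $a=2\rho$.

Put $a'=a/(12K)$. The ball of radius $a$ about $x_0$ has an $a'$-net of at most $(36K)^d$ points. In one round, each machine sends its gradient at every net point, with error at most $\epsilon a'$.

The center picks the net point $x$ whose reported average gradient $g$ is shortest. Then $|g|\le(1+2\epsilon)a'$, so $|x-\theta|\le2a'$. It follows that

$$|x-g-\theta|\le\epsilon|x-\theta|+\epsilon a'\le\frac{\epsilon a}{4K}.$$

The center replaces $x_0$ by $x-g$. After $j$ such rounds, the radius is $a_j=2\rho\,(\epsilon/(4K))^j$.

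If $\delta\ge4\epsilon\sqrt d$, use all $R$ rounds in this way, so that $a_R\le\delta/2$. By (F3), $W_2(\mathcal N(\theta,I),f)\le2\epsilon\sqrt d\le\delta/2$. The center outputs the expectation of $h$ under $\mathcal N(x_0,I)$.

Otherwise use $R-1$ rounds in this way, so that $a_{R-1}\le8K\sqrt d$. In the last round, the machines report $V_k$ at shared draws from $q=\mathcal N(x_0,4K^2I)$. The Hessian bounds give $f(x)\le\pi^{-d/2}e^{-|x-\theta|^2/4}$. Therefore

$$w=f/q\le(8K^2)^{d/2}e^{a_{R-1}^2/(4K^2)}\le(CK)^d .$$

Since $(\mathbb Ew^3)^{1/2}\le\sup w$, Lemma 2.1(i) shows that $P(CK)^d$ draws suffice. By Lemma 2.1(ii) and a Gaussian tail bound, $P$ bits per number suffice, except with probability $0.01$. □

This completes the proof of Theorem 3.1.

### 3.5 FURTHER DISCUSSIONS

**Sharpness.** Part (ii) determines the exponent up to a constant factor once $sd$ exceeds a large multiple of $\log P$. Part (iii) also determines the leading constant in the exponent, when $K\to\infty$ and $\log P=o(d\log K)$.

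**Worst-Case Partitions.** The lower bound uses two groups with different likelihoods, as Liu's setting allows. It makes no claim about randomly partitioned i.i.d. data. The hard likelihoods have long descriptions. This is unavoidable, since a machine could otherwise send its whole likelihood.

**Prior Knowledge.** The lower bounds hold even though the reference covariance and the origin in (1) are known to everyone. Apart from rounding, Method I uses neither, because it is affine equivariant. The protocols of Sections 3.3 and 3.4 do use the reference coordinates.

## 4 EXAMPLES

### 4.1 TWO MACHINES

Take $m=2$, $\epsilon=d^{-1/7}$ and $\delta=1/10$, and let $d\to\infty$. Theorem 3.1 gives the following costs.

| Rounds | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Optimal number of bits | $e^{\Theta(d)}$ | $e^{\Theta(d^{5/7})}$ | $e^{\Theta(d^{3/7})}$ | $d^{O(1)}$ |

Method I attains the second entry. On this class it has a superpolynomial advantage over every one-shot method, and a third round has a superpolynomial advantage over every two-round method.

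### 4.2 REWEIGHTING IS EXPONENTIAL IN THE NUMBER OF MACHINES

Liu (2016) discusses better auxiliary distributions and random permutations of the local samples as ways to improve the estimator. With exact averaging matrices, neither removes the exponent $m\epsilon^2d$, even when $m\epsilon^2$ is large.

**Proposition 4.1.** *For all $m\ge2$, $d\ge1$ and $\epsilon\le\epsilon_0$, there are an admissible instance and a linear 1-Lipschitz $h$ with the following property. Form at most $\frac13e^{m\epsilon^2d/1600}$ consensus points, using the exact covariances in $A_k$ and matching the local draws independently of their values. With probability at least $2/3$, every convex combination of the values $h(\bar x_i)$ exceeds $z_h$ by at least $\epsilon\sqrt{md}/20$.*

*Proof.* Let $\psi(t)=\sin t-t$ and $h(x)=d^{-1/2}\sum_lx_l$. Give every machine the admissible potential

$$V_k(x)=\sum_{l=1}^d\Big[\frac{x_l^2}2+\epsilon m\,\psi\Big(\frac{x_l}{\sqrt m}\Big)\Big],$$

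whose mode is 0. Under both $f_k$ and $f$, (F1) gives

$$\mathbb Ex_l=\epsilon\sqrt m\;\mathbb E\big[1-\cos(x_l/\sqrt m)\big].$$

Under $f_k$, the variable $x_l/\sqrt m$ has density proportional to $e^{-t^2/2-\epsilon\psi(t)}$. The last expectation thus tends to $1-e^{-1/2}$ as $\epsilon\to0$, and it is at least $0.37$ for small $\epsilon_0$. Under $f$, it is at most $\mathbb E_fx_l^2/(2m)\le0.27$.

Since $A_k=I/m$, we obtain $\mathbb Eh(\bar x_i)-z_h\ge\epsilon\rho/10$. By (F2), applied to the joint law of the $m$ draws,

$$\Pr\big(h(\bar x_i)<z_h+\epsilon\rho/20\big)\le e^{-\epsilon^2\rho^2/1600}.$$

A union bound completes the proof. □

For $m\epsilon^2\ge1$, Theorem 3.1 gives a two-round protocol of cost at most $P(Cm\epsilon^2)^{d/4}$. Reweighted consensus therefore stops being optimal in the exponent as $m\epsilon^2\to\infty$.

## 5 CONCLUSION

For nearly Gaussian local posteriors satisfying (1), we determined the order of the worst-case communication exponent for each fixed number of rounds. When $m\epsilon^2\le1$, no two-round protocol improves the exponent of Method I by more than a constant factor at high accuracy. Substantial improvements are possible with more rounds, or within two rounds when $m\epsilon^2$ is large. The sharp constant for $s\le1$ and the corresponding question for randomly partitioned data remain open.

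## APPENDIX

*Proof of Proposition 3.6.*

**Centering.** In the first round, each machine sends $\theta_k$ with error at most $\epsilon/2$. Let $x_0$ be the average of the reports. Since $|\nabla V_k(x)-(x-\theta_k)|\le\epsilon|x-\theta_k|$, we have $|\nabla V(x_0)|\le3\epsilon\rho$. Move the origin to $x_0$ and put $U(x)=V(x)-|x|^2/2$. Then

$$\|\nabla^2U\|\le\epsilon,\qquad|\nabla U(0)|\le3\epsilon\rho,\qquad\mathbb E_f|x|\le2\rho .$$

**A norm.** For a random vector $X\in\mathbb R^d$, define the Orlicz norm

$$\|X\|_*=\inf\{a>0:\ \mathbb Ee^{|X|^2/a^2}\le e^{\rho^2}\}.$$

If $|X|\le\tau$, then $\|X\|_*\le\tau/\rho$. If $X$ is $\sigma$-sub-Gaussian, then $\|X\|_*\le2\sigma$ by (3). By Jensen's inequality,

$$\mathbb E|X|^2\le\rho^2\|X\|_*^2,\qquad\mathbb Ee^{t|X|^2}\le e^{t\rho^2\|X\|_*^2}\quad\text{if }0\le t\|X\|_*^2\le1. \tag{7}$$

**The ideal drift.** For $t\in[0,1]$ and $Z\sim\mathcal N(0,I)$, let

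$$U_t(y)=-\log\mathbb Ee^{-U(y+\sqrt{1-t}\,Z)}.$$

Then $U_1=U$, and $\partial_tU_t+\frac12\Delta U_t=\frac12|\nabla U_t|^2$ for $t<1$.

With $\sigma=1-t$, we have $\nabla^2U_t(y)=I/\sigma-\Gamma/\sigma^2$, where $\Gamma$ is the covariance of the density proportional to $e^{-U(x)-|x-y|^2/(2\sigma)}$. So (F1) gives $\|\nabla^2U_t\|\le2\epsilon$.

For a Brownian motion $\beta$, let $Y^*$ be the unique pathwise solution of

$$Y_t^*=\beta_t-\int_0^tb_u^*\,du,\qquad b_t^*=\nabla U_t(Y_t^*).$$

This is Brownian motion conditioned to have terminal law $f$ (Föllmer, 1985), so $Y_1^*\sim f$.

Itô's formula gives $db_t^*=\nabla^2U_t(Y_t^*)\,d\beta_t$. Thus $b^*$ is a martingale ending at $\nabla U(Y_1^*)$. Given the past at time $t$, the increment $b_{t'}^*-b_t^*$ is $2\epsilon\sqrt{t'-t}$-sub-Gaussian. Finally, $|b_0^*|=|\mathbb E_f\nabla U|\le5\epsilon\rho$, so $\|b_t^*\|_*\le9\epsilon$.

**Computable drifts.** Let $L=\lceil\epsilon^{-2R}\rceil$ and $t_l=l/L$. We define piecewise constant drifts $b^{(j)}$ as functions of $\beta$ and independent auxiliary randomness, and put

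$$Y_t^{(j)}=\beta_t-\int_0^tb_u^{(j)}du.$$

Start with $b^{(0)}=0$. For $0\le l<L$ and $1\le i\le L$, let $\beta^{l,i}$ agree with $\beta$ up to time $t_l$ and continue with fresh Brownian increments. Using fresh auxiliary randomness for each path, set

$$b_t^{(j+1)}=\frac1L\sum_{i=1}^L\widetilde\nabla U\big(Y_1^{(j)}(\beta^{l,i})\big),\qquad t\in[t_l,t_{l+1}).$$

Here $\widetilde\nabla U$ is computed from the machines' gradients, each rounded with error at most $\epsilon^{R+1}$.

These drifts are adapted, and they use the paths only at grid times. All paths come from shared randomness. Evaluating the recursion from its leaves, one obtains $Y_1^{(j)}$ in $j$ rounds, with at most $2L^{2j}$ gradients per machine.

Let $\gamma_j=\sup_{t<1}\|b_t^{(j)}-b_t^*\|_*$. Then $\gamma_0\le9\epsilon$ and $\|Y_t^{(j)}-Y_t^*\|_*\le\gamma_j$. Apart from rounding, $b_t^{(j+1)}-b_t^*$ equals

$$\frac1L\sum_i\Big[\nabla U\big(Y_1^{(j)}(\beta^{l,i})\big)-\nabla U\big(Y_1^*(\beta^{l,i})\big)\Big]+\frac1L\sum_i\big[b_1^*(\beta^{l,i})-b_{t_l}^*\big]+\big[b_{t_l}^*-b_t^*\big].$$

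Each $\beta^{l,i}$ is a Brownian motion, so the first term has norm at most $\epsilon\gamma_j$. The summands of the second term are conditionally independent martingale increments. The second and third terms are therefore both $2\epsilon/\sqrt L$-sub-Gaussian. Hence $\gamma_{j+1}\le\epsilon\gamma_j+9\epsilon^{R+1}$, which gives

$$\gamma_j\le10\,\epsilon^{j+1},\qquad0\le j\le R-1. \tag{8}$$

**Without weights.** Use the remaining $R-1$ rounds to generate $n$ independent copies of $Y_1^{(R-1)}$, and average $h$ over them. By (7), (8) and (F2), the root mean squared error is at most $10\delta_R+\sqrt{2/n}$. If $\delta\ge60\delta_R$ and $n\ge72/\delta^2$, this is at most $\delta/3$. The error then exceeds $\delta$ with probability at most $1/9$.

**With weights.** For $R\ge2$, put $b=b^{(R-2)}$ and $Y=Y^{(R-2)}$. In the last round, the machines report $V_k(Y_1)$. Define

$$w=\exp\Big(U_0(0)-U(Y_1)+\int_0^1\langle b_t,d\beta_t\rangle-\frac12\int_0^1|b_t|^2dt\Big).$$

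The center knows $w$ up to a constant factor. The two integrals are finite sums. They form the log-likelihood ratio that turns the $L$ increments of $Y$ into independent $\mathcal N(0,I/L)$ vectors. Hence $\mathbb E[w\psi(Y_1)]=\mathbb E_f\psi$ for all $\psi\ge0$.

Put $v_t=b_t-\nabla U_t(Y_t)$. Itô's formula for $U_t(Y_t)$ gives

$$\log w=\int_0^1\langle v_t,d\beta_t\rangle-\frac12\int_0^1|v_t|^2dt .$$

By (8), $\|v_t\|_*\le(1+2\epsilon)\gamma_{R-2}\le11\epsilon^{R-1}$.

The stochastic exponential of $6\int\langle v,d\beta\rangle$ has expectation at most 1. Cauchy–Schwarz, Jensen's inequality in $t$, and (7) therefore give

$$(\mathbb Ew^3)^2\le\mathbb E\exp\Big(15\int_0^1|v_t|^2dt\Big)\le\exp\big(C\epsilon^{2(R-1)}\rho^2\big)=e^{Csd}.$$

By Lemma 2.1(i), $Pe^{Csd}$ independent copies give error at most $\delta/2$ with probability at least $0.9$.

**Counting bits.** With $n$ copies, either protocol uses $N\le2nL^{2R}$ Brownian paths. With probability at least $0.99$, all their endpoints have norm at most $10\sqrt{Nd}$. By induction on $j$, every query point then has norm at most $20\sqrt{Nd}+\rho$.

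On this event, $O(\log(NP))$ bits per number give the gradient precision assumed above. By Lemma 2.1(ii), the same length makes the effect of rounding the likelihood values at most $\delta/2$. The protocol gives up if a number is out of range. Since $L^{2R}\le P$, the total costs are at most $P$ and $Pe^{Csd}$, respectively. □
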